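# The Oracles Needed for Refutable and Reliable Inference of Recursive Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirowatari, Hirata, Miyahara and Arikawa introduced the criteria RealRefEx and RealRelEx for refutable and reliable inference of possibly partial recursive real-valued functions. They proved that both are closed under finite unions and that the first is strictly contained in the second. We determine how far these results extend when the machine has an oracle $A$. The union of all classes in RealRelEx is reliably inferable with $A$ iff $A\oplus\emptyset'$ computes $\emptyset'''$. There is a largest class that is reliably inferable with some oracle, and $A$ suffices for it iff $A$ computes $\emptyset'''$. For refutation no oracle is best, and the sets that a refutable class can force its oracles to compute are exactly the hyperarithmetic sets. This lower bound is attained by classes, in general not recursively enumerable, of sigmoids $4n+\tanh(kx)$. The thresholds for reliability assume that every conjecture computes a real-valued function. We also find the exact thresholds without this assumption.

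## 1. Introduction

A machine that fits laws to measurements may meet a law that it cannot learn. A *reliable* machine then never settles on a conjecture (Blum and Blum [3], Minicozzi [13]). A *refuting* machine announces its failure after finitely many measurements (Mukouchi and Arikawa [14], Jain et al. [8]). Both requirements refine Gold's identification in the limit [5].

Hirowatari and Arikawa [6] studied identification of recursive real-valued functions from data with error bounds. Hirowatari, Hirata, Miyahara and Arikawa [7] added the two requirements to this model. They showed that RealRefEx and RealRelEx are closed under finite unions and that RealRefEx $\subsetneq$ RealRelEx. In this paper we ask what it costs to take arbitrary unions, and how wide the gap between the two criteria is.

The usual measure of such costs is the strength of an oracle. For total recursive functions on the natural numbers, Adleman and Blum [1] proved that an oracle $A$ allows all of them to be identified in the limit iff $\emptyset''\le_T A'$. Fortnow et al. [4] and Kummer and Stephan [12] developed the resulting degree theory. A machine that learns every target has nothing to refute. So in that setting one arithmetical oracle makes all unions possible and closes the gap completely.

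The real-valued model behaves differently, as **Table 1** shows. An inductive inference machine (IIM) in [7] outputs only algorithms that compute real-valued functions. We also treat *lax* machines, whose intermediate conjectures may be arbitrary programs, as in the theorem of Adleman and Blum.

**Table 1** Necessary and sufficient conditions on the oracle $A$. Here $\mathcal S_b=\{4n+\tanh(kx)\mid n\in N,\ 1\le k\le b(n)\}$ for an arbitrary $b:N\to N$.

| Task | IIMs | Lax machines |
|---|---|---|
| Reliably infer the union of all classes in RealRelEx | $\emptyset'''\le_T A\oplus\emptyset'$ | $\emptyset'''\le_T A'$ |
| Reliably infer every class that some oracle can | $\emptyset'''\le_T A$ | $\emptyset'\le_T A$ and $\emptyset'''\le_T A'$ |
| Refutably infer $\mathcal S_b$ | $A$ computes a majorant of $b$ | the same |
| Refutably infer every class that some oracle can | impossible | impossible |

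Thus reliability never needs more than $\emptyset'''$. Refutation can need any hyperarithmetic set, even for a class that is reliably inferable without an oracle. We also prove that it can need no other set.

To our knowledge, oracles have not been studied in this model before. The closest analogue of the last row is the theorem of Jain and Sharma [9] that language identification has no maximal inference degree. Among our tools, locking sequences come from [3], and our tests adapt the description of refutation by finite pieces of data in [8]. Lemma 4 adapts an idea from Jockusch's work on listing the recursive sets [11]. Section 4.2 uses the familiar coding of an r.e. set into a rate of convergence [15]. The step from growth rates to hyperarithmetic sets is a theorem of Jockusch and Solovay, stated below.

## 2. Recursive Real-Valued Functions

In this section we recall the functions of [7] and give them a normal form.

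Let $N$ and $R$ be the sets of natural and real numbers. An *interval* is a closed interval with rational endpoints and positive length. A *box* is a product of two intervals. A *polygon* is a continuous piecewise linear function on an interval, with rational vertices. Functions have nonempty domains and are identified with their graphs.

We write $K$ for the halting set and $W_e$ for the $e$-th r.e. set, enumerated without repetitions and with at most one element per stage. We use the Limit Lemma and the $\Sigma_3$-completeness of $\{e\mid W_e\text{ is recursive}\}$ and $\{e\mid W_e\text{ is cofinite}\}$; see [16]. A *majorant* of $b:N\to N$ is a function $b^*$ with $b^*(n)\ge b(n)$ for all $n$.

**Fact** (Jockusch [10], Solovay [17]). *A set $X$ is hyperarithmetic iff there is a function all of whose majorants compute $X$.*

The next definition restates Definitions 2–4 of [7].

**Definition 1** An *algorithm for* $h:S\to R$ $(S\subseteq R)$ is a program for a partial map $\mathcal A$ from intervals to intervals with the following properties.

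1. The intervals on which $\mathcal A$ halts are closed under subintervals, their union is $S$, and their interiors cover the interior of $S$.
2. If $\mathcal A(I)$ halts, then $h(I)\subseteq\mathcal A(I)$. For each $x\in S$, the length of $\mathcal A(I)$ tends to $0$ with the length of $I$, among the halting intervals $I$ that contain $x$.

We call $h$ *recursive* if it has an algorithm.

We will use the following observation.

(∗) Suppose that a family of intervals has union $S$ and that their interiors cover the interior of $S$. If $I\subseteq S$ is an interval and $x\in I$, then some member of the family contains a neighborhood of $x$ in $I$.

This is clear if $x$ is interior to $S$. Otherwise, all intervals in $S$ that contain $x$ have $x$ as an endpoint and lie on the same side of it.

**Definition 2** Let $S$ be a union of intervals. A *code for* $h:S\to R$ is an index of an r.e. set $\Lambda$ of triples $(I,p,n)$ such that:

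1. In each triple, $I\subseteq S$ is an interval, $p$ is a polygon on $I$, and $|h-p|\le2^{-n}$ on $I$.
2. For each interval $I\subseteq S$ and each $n$, some triple $(I,p,n)$ is in $\Lambda$.

By $h_c$ we denote the function with code $c$.

**Lemma 1** *A function is recursive iff it has a code, and algorithms and codes can be translated into each other effectively. The set of codes is $\Pi_3$. The relation "$c$ is a code for a function with domain $I$", for intervals $I$, is $\Pi_2$.*

*Proof.* Let $\mathcal A$ be an algorithm for $h:S\to R$, and let $\varepsilon>0$. By (∗) and compactness, an interval $I$ lies in $S$ iff it is covered by finitely many subintervals on which $\mathcal A$ halts with outputs shorter than $\varepsilon$. Such a cover can be found by search. Interpolating approximate values at all its endpoints gives a polygon within $2\varepsilon$ of $h$ on $I$. This yields a code.

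Conversely, let $\Lambda$ be given. On input $I$, wait for a triple $(I,p,n)$ with $2^{-n}\le|I|$, and output $[\min p-2^{-n},\max p+2^{-n}]$. Since $h$ is continuous on every interval in $S$, this is an algorithm for $h$.

Say that $I$ *occurs* if it is the first entry of a triple in $\Lambda$. Every code satisfies the following conditions.

- (a) Some interval occurs, and each occurring interval occurs with every $n$.
- (b) Any triples $(I,p,n)$ and $(J,q,m)$ satisfy $|p-q|\le2^{-n}+2^{-m}$ on $I\cap J$.
- (c) Every interval covered by finitely many occurring intervals occurs.
- (d) If a rational $x$ lies in an occurring interval, and every subinterval of $I$ that omits $x$ occurs, then $I$ occurs.

Conditions (a)–(c) are $\Pi_2$, and (d) is $\Pi_3$. Suppose that all four hold. By (a) and (b), the polygons converge to a function on the union $S$ of the occurring intervals, with the stated errors.

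Let $U$ be the union of the interiors of the occurring intervals. The set $\operatorname{int}S\setminus U$ consists of rationals and is closed in $\operatorname{int}S$. If it is nonempty, it has an isolated point $x$ by Baire's theorem. Choose an interval $I$ with $x$ in its interior and $I\setminus\{x\}\subseteq U$. By (c) and (d), $I$ occurs, so $x\in U$, a contradiction. Hence $U=\operatorname{int}S$. By (∗) and (c), every interval in $S$ occurs, so we have a code.

For the last claim, require (a), (b), and that exactly the subintervals of $I$ occur. □

A *piece* is a recursive function whose domain is an interval. Every recursive function is a union of pieces. Finitely many pieces that agree on their overlaps have a recursive union, by interpolation as above.

## 3. Inductive Inference with Oracles

In this section we add oracles to the criteria of [7].

**Definition 3** An *example* of $h$ is a box that meets $h$. A *presentation* of $h$ is an infinite sequence $\sigma$ of examples in which every point of $h$ lies in arbitrarily small boxes. Its first $n$ boxes form $\sigma[n]$. By $\Gamma(h)$ we denote the set of boxes whose interior meets $h$.

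Every sequence with range $\Gamma(h)$ is a presentation of $h$. We have $\Gamma(g)\subseteq\Gamma(h)$ iff $g$ lies in the closure of $h$ in $R^2$. The set $\Gamma(h_c)$ is r.e. uniformly in $c$. So is the set of boxes $I\times J$ that miss $h_c$ and have $I$ inside the domain of $h_c$.

**Definition 4** A *lax $A$-machine* is a total $A$-recursive map $\mathcal M$ from finite sequences of boxes to programs and the symbol $\bot$. It is an *$A$-IIM* if each program that it outputs is an algorithm for some function.

Totality is no restriction. A machine that is still computing can repeat its last output, and before its first output it can issue distinct algorithms for the zero function.

**Definition 5** A machine $\mathcal M$ *infers* a recursive function $h$, written $h\in\mathrm{RealEx}(\mathcal M)$, if on each presentation of $h$ it converges to an algorithm for an extension of $h$.

1. $\mathcal M$ is *reliable* if it converges to a program on no presentation of a recursive function outside $\mathrm{RealEx}(\mathcal M)$.
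2. $\mathcal M$ is *refuting* if it never outputs $\bot$ on a presentation of a function in $\mathrm{RealEx}(\mathcal M)$, and on each presentation of any other recursive function it outputs $\bot$ from some point on and not before.

A class $\mathcal T$ is in $\mathrm{RealRelEx}[A]$ (*resp.*, $\mathrm{RealRefEx}[A]$) if $\mathcal T\subseteq\mathrm{RealEx}(\mathcal M)$ for a reliable (*resp.*, refuting) $A$-IIM $\mathcal M$. The superscript "lax" indicates that lax machines are allowed.

Refuting machines are reliable. For $A=\emptyset$ these are the criteria of [7], where we let the time of refutation depend on the presentation. This dependence is unavoidable, since a presentation can begin with any number of large boxes.

**Definition 6** A *test* is a set $V$ of finite sets of boxes. A recursive function $h$ *passes* $V$ if no $D\in V$ is contained in $\Gamma(h)$. By $\mathrm{Pass}(V)$ we denote the class of these functions.

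Say that $\sigma[n]$ *confirms* $D$ if each box of $D$ contains a box of $\sigma[n]$ in its interior. For any presentation $\sigma$ of $h$ and any finite $D$,

$$D\subseteq\Gamma(h)\iff\text{some }\sigma[n]\text{ confirms }D.\tag{1}$$

Indeed, every example contains a point of $h$, and every point of $h$ lies in arbitrarily small boxes of $\sigma$.

**Lemma 2** *Let $V$ be an $A$-r.e. test. If an $A$-IIM that never outputs $\bot$ infers every member of $\mathrm{Pass}(V)$, then $\mathrm{Pass}(V)\in\mathrm{RealRefEx}[A]$.*

*Proof.* Output $\bot$ if $\sigma[n]$ confirms a set enumerated into $V$ within $n$ steps, and otherwise copy the given IIM. By (1), exactly the functions outside $\mathrm{Pass}(V)$ are refuted, on all their presentations. □

## 4. Examples and Properties of Recursive Real-Valued Functions

In this section we first describe the functions that reliable machines can infer. We then construct the examples for the lower bounds, and finally treat unions.

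### 4.1 Certificates and Envelopes

**Definition 7** Let $h$ and $H$ be recursive.

1. A pair $(V,H)$ is a *certificate* for $h$ if $h$ passes the test $V$ and $H$ extends every member of $\mathrm{Pass}(V)$.
2. $H$ is an *envelope* of $h$ if it extends every recursive $g$ with $\Gamma(g)\subseteq\Gamma(h)$.

Let $\mathcal U^C$ be the class of functions that have a certificate with a $C$-r.e. test, and put $\mathcal U=\mathcal U^\emptyset$. Let $\mathcal E$ be the class of functions that have an envelope.

In both parts of the definition it suffices that $H$ extends the pieces in question. The second entry of a certificate for $h$ is an envelope of $h$. Conversely, an envelope of $h$ forms a certificate with the $\emptyset'$-recursive test $\{\{w\}\mid w\notin\Gamma(h)\}$. Hence, for every $C$,

$$\mathcal U^C\subseteq\mathcal E=\mathcal U^{\emptyset'}.\tag{2}$$

**Lemma 3** *If $\mathcal M$ is a reliable lax $A$-machine, then $\mathrm{RealEx}(\mathcal M)\subseteq\mathcal U^A$.*

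*Proof.* Let $\mathcal M$ infer $h:S\to R$. There is a finite sequence $\tau$ from $\Gamma(h)$ such that $\mathcal M(\tau\rho)=\mathcal M(\tau)$ for all finite sequences $\rho$ from $\Gamma(h)$. Otherwise we could alternately force a mind change and append the next box of $\Gamma(h)$, and obtain a presentation on which $\mathcal M$ diverges. It follows that $\mathcal M(\tau)$ is an algorithm for an extension $H$ of $h$.

Since $h$ is continuous on each interval in $S$, there is a nonempty finite union $F\subseteq\operatorname{int}S$ of intervals such that all boxes of $\tau$ are in $\Gamma(h|_F)$. Let $V$ consist of:

- (i) the sets $\{I\times J\}$ such that $I\subseteq S$ and $I\times J$ misses $h$;
- (ii) the finite sets $D$ such that $\mathcal M(\tau\rho)\ne\mathcal M(\tau)$ for some finite sequence $\rho$ from $D\cup\Gamma(h|_F)$.

This test is $A$-r.e., and $h$ passes it.

Let $g$ be a piece that passes $V$. If $x\in F$ and $g(x)\ne h(x)$, then a small box around $(x,g(x))$ violates (i), because $x$ is interior to $S$. So $g^*=g\cup h|_F$ is a recursive function, and $\Gamma(g^*)=\Gamma(g)\cup\Gamma(h|_F)$.

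Follow $\tau$ by a listing of $\Gamma(g^*)$. This is a presentation of $g^*$, and by (ii) the machine converges on it to $\mathcal M(\tau)$. By reliability, $H$ extends $g^*$ and hence $g$. Thus $(V,H)$ is a certificate for $h$. □

**Lemma 4** *If $\emptyset'''\le_T A\oplus\emptyset'$, then there is an $A$-recursive sequence of codes that contains a code for every recursive function.*

*Proof.* By Lemma 1, some procedure with oracle $A\oplus K$ accepts exactly the codes. Using $A$, enumerate the pairs $(c,Q)$ such that the procedure accepts $c$ with oracle $A\oplus Y$ for some finite $Y\subseteq K$, where $Q$ is the set of queries to $Y$ answered negatively. If $Q\cap K=\emptyset$, then $c$ is a code. Every code appears with such a $Q$.

For each pair, list an index of the following enumeration, which uses no oracle. Process in turn the triples $(I,p,n+1)$ enumerated by $c$. For each one, search for a polygon that satisfies the weakened triple $(I,p,n)$ and all triples enumerated so far. Once it is found, enumerate $(I,p,n)$. In parallel, watch for an element of $Q$ to enter $K$. If one does, abandon $c$ and enumerate all triples satisfied by the last polygon found, or by a fixed polygon if none was found.

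If $Q$ meets $K$, the result is a code for a polygon. Otherwise all searches succeed, because $h_c$ satisfies the weakened triples with room to spare. The result is then a code for $h_c$. □

**Lemma 5** *Let $C\le_T\emptyset'$ and $C\le_T A$. If $\emptyset'''\le_T A'$, then a reliable lax $A$-machine that never outputs $\bot$ infers exactly $\mathcal U^C$. If $\emptyset'''\le_T A\oplus\emptyset'$, the machine can be chosen to be an $A$-IIM.*

*Proof.* Let $V_0,V_1,\dots$ be the $C$-r.e. tests. Call $(i,c)$ *good* if $c$ is a code and $h_c$ extends every piece that passes $V_i$.

The three statements "$d$ is a code for a piece with domain $I$", "$h_d$ passes $V_i$" and "$h_c$ extends $h_d$" are expressed by $\Pi_2$ formulas. For the second, note that $V_i$ is $\Sigma_2$. For the third, require that every interval occurring for $d$ occurs for $c$, and that their triples jointly satisfy (b) in Lemma 1. Hence goodness is $\Pi_3$. Under either hypothesis it has an $A$-recursive approximation in the limit.

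In the lax case put $c_j=j$. In the other case take the sequence $c_0,c_1,\dots$ from Lemma 4. On input $\sigma[n]$, find the least $k=\langle i,j\rangle\le n$ such that:

- $(i,c_j)$ appears good at stage $n$;
- $\sigma[n]$ confirms no set enumerated into $V_i$ within $n$ steps.

If there is none, put $k=n$ and decode it as $\langle i,j\rangle$. Output the program obtained from $c_j$ by Lemma 1, padded so that different $k$ give different programs.

Let $\sigma$ present a recursive $h$. By (1), a number $\langle i,j\rangle$ is eligible at almost all stages if $(i,c_j)$ is good and $h$ passes $V_i$. Otherwise it is eligible at only finitely many stages. If $h\in\mathcal U^C$, the machine converges to the program for the least number of the first kind, and this program computes an extension of $h$. If $h\notin\mathcal U^C$, then $k$ tends to infinity. □

### 4.2 Functions with a Removable Singularity

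Put $a_{e,t}=2^{-m-1}$ if $m$ enters $W_e$ at stage $t$, and $a_{e,t}=0$ if nothing enters. Define

$$F_e(y)=\sum_{t}a_{e,t}\exp\bigl(-(y-t)^2\bigr),\qquad f_e(x)=3e+F_e(1/x^2)\quad(x\ne0).$$

Since $\sum_t a_{e,t}\le1$, we have $0\le F_e\le1$ and $F_e(y)\to0$ as $y\to\infty$. The functions $f_e$ are analytic and uniformly recursive. An example of height less than $1$ determines $e$, so they form a recursively enumerable and finitely inferable class. Let $\bar f_e$ extend $f_e$ by $\bar f_e(0)=3e$.

**Lemma 6** *If $W_e$ is recursive, then so is $\bar f_e$. Otherwise, no piece defined at $0$ agrees with $f_e$ at all its other arguments. In both cases $f_e\in\mathcal U$.*

*Proof.* Let $W_e$ be recursive. Given $n$, compute a stage $t$ after which no $m<n$ enters. Then $F_e(y)\le2^{-n}+\exp(-(y-t)^2)$ for $y\ge t$. So the convergence is effective, and $\bar f_e$ is recursive.

Conversely, suppose that such a piece exists. Its value at $0$ is $3e$. From its code we can compute, for each $m$, a bound beyond which $F_e<2^{-m-1}$. Since $F_e(t)\ge a_{e,t}$, the number $m$ cannot enter $W_e$ after this bound. So $W_e$ is recursive.

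Consider the r.e. test consisting of the sets $\{I\times J\}$ such that $0\notin I$ and $I\times J$ misses $f_e$. Every function that passes it agrees with $f_e$ away from $0$. So the test forms a certificate with $\bar f_e$ in the first case, and with $f_e$ in the second. □

**Lemma 7** *Let a reliable lax $A$-machine $\mathcal M$ infer every $f_e$. Then $\emptyset'''\le_T A'$. If $\mathcal M$ is an $A$-IIM, then also $\emptyset''\le_T A\oplus\emptyset'$.*

*Proof.* Using $A'$, compute the limit $j_e$ of $\mathcal M$ on a uniformly recursive listing of $\Gamma(f_e)$. This listing also presents $\bar f_e$. If $W_e$ is recursive, reliability forces $j_e$ to be an algorithm for $\bar f_e$. Otherwise, by Lemma 6, $j_e$ halts on no interval containing $0$. Since $A'$ distinguishes the two cases, it decides a $\Sigma_3$-complete set.

Now let $\mathcal M$ be an $A$-IIM. Its conjectures form an $A$-r.e. set $L$ of algorithms. By the above and Lemma 6, $W_e$ is recursive iff some member of $L$ computes a function that is defined on $[0,1]$ and equals $f_e$ on $(0,1]$. For an algorithm, the first condition is $\Sigma_1$, and given the first, the second is $\Pi_1$. Thus every $\Sigma_3$ set is r.e. in $A\oplus\emptyset'$. This applies to $\emptyset''$ and to its complement. □

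### 4.3 Tent Functions

Let $J_n=[\frac1{n+2},\frac1{n+1}]$. Define $r_e$ to be $0$ on $[-1,0]$. If $n$ enters $W_e$ at stage $t$, define $r_e$ on $J_n$ as the symmetric tent of height $t+1$ that vanishes at both endpoints. Elsewhere $r_e$ is undefined.

**Lemma 8** *If $W_e$ is coinfinite, then $r_e\in\mathcal U$. If an $A$-IIM infers all these functions, then $\emptyset'''\le_T A\oplus\emptyset''$.*

*Proof.* Let $W_e$ be coinfinite. An interval in the domain of $r_e$ lies in $[-1,0]$ or in finitely many $J_n$ with $n\in W_e$. Hence $r_e$ has a code.

Put $P=\{-1,0,1,\frac12,\frac13,\dots\}$. Let $V$ consist of the sets $\{I\times J\}$ such that $I\cap P=\emptyset$ and $I\times J$ misses $r_e$. This test is recursive. Indeed, if $I$ lies in the interior of $J_n$, we can compute a stage after which any new tent on $J_n$ would lie above $I\times J$.

A piece that passes $V$ is contained in $r_e$ at all arguments outside $P$. Its domain contains no $[0,\varepsilon]$, because $W_e$ is coinfinite. By continuity it is a restriction of $r_e$. So $(V,r_e)$ is a certificate.

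If $W_e$ is cofinite, every extension of $r_e$ is defined and discontinuous on some $[0,\varepsilon]$, so it is not recursive. Hence $W_e$ is coinfinite iff some conjecture of the given IIM computes an extension of $r_e$. For a given algorithm, this last condition is $\Pi_2$. So a $\Pi_3$-complete set is r.e. in $A\oplus\emptyset''$. Its complement is r.e. in $\emptyset''$, and the claim follows. □

### 4.4 A Diagonal Step Function

Let $I_{j,m}=[2\langle j,m\rangle,2\langle j,m\rangle+1]$. Run program $j$ on all subintervals of $I_{j,m}$ by dovetailing. Let $E(j,m,t)$ say that an output not containing $1$ appears within $t$ steps.

If $m$ enters $K$ at stage $t$, define $u$ on $I_{j,m}$ to be $1$ if $E(j,m,t)$ holds, and $0$ otherwise. Elsewhere $u$ is undefined.

**Lemma 9** *We have $u\in\mathcal E$. If $u\in\mathcal U^A$, then $\emptyset'\le_T A$.*

*Proof.* The function $u$ is recursive and its graph is closed, so it is its own envelope.

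Let $(V,H)$ be a certificate for $u$ with $V$ r.e. in $A$, and let $j$ be an algorithm for $H$. Write $z_m$ for the zero function on $I_{j,m}$. We claim that $m\notin K$ iff at least one of the following holds:

- (i) $z_m$ does not pass $V$;
- (ii) for some $t$, $E(j,m,t)$ holds and $m$ has not entered $K$ by stage $t$.

Suppose that $m$ enters $K$ at stage $t$. Then $E(j,m,t)$ fails, since otherwise $j$ would contradict the value $u=1$. So (ii) fails. Moreover $z_m\subseteq u$, so (i) fails.

Suppose that $m\notin K$ and (i) fails. Then $H$ extends $z_m$, so $j$ eventually gives an output not containing $1$ on a subinterval of $I_{j,m}$. Hence (ii) holds.

Both conditions are $A$-r.e., so $K\le_T A$. □

### 4.5 Sigmoid Functions

For $n\in N$ and $k\ge1$, define $\theta_{n,k}(x)=4n+\tanh(kx)$ on $R$. Let $\mathcal S$ be the class of all these functions. For $b:N\to N$, put $\mathcal S_b=\{\theta_{n,k}\mid k\le b(n)\}$.

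**Lemma 10** *We have $\mathcal S\in\mathrm{RealRelEx}$. If $b$ is $A$-recursive, then $\mathcal S_b\in\mathrm{RealRefEx}[A]$.*

*Proof.* Fix an effective list of distinct algorithms for the functions $\theta_{n,k}$. Output the first one whose function has not yet been seen to miss an example. A total continuous function that does not extend the target misses some box of each presentation. So this IIM infers all recursive restrictions of members of $\mathcal S$, and it diverges on all other targets.

Let $V$ consist of the nonempty finite sets $D$ such that each member of $\mathcal S_b$ misses some box of $D$. A given box meets only finitely many strips $R\times[4n-1,4n+1]$, and each strip contains finitely many members of $\mathcal S_b$. Hence $V$ is $A$-r.e. Every member of $\mathcal S_b$ passes it.

Suppose that no member of $\mathcal S_b$ extends a recursive function $h$. Fix $w\in\Gamma(h)$. For each of the finitely many members that meet $w$, choose a box of $\Gamma(h)$ that it misses. These boxes, together with $w$, form a set in $V$. Thus every function in $\mathrm{Pass}(V)$ is a restriction of a member of $\mathcal S_b$, and Lemma 2 applies. □

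**Lemma 11** *For each refuting lax $A$-machine $\mathcal M$, there is an $A$-recursive function $b_{\mathcal M}$ such that $\mathcal M$ infers no $\theta_{n,k}$ with $k\ge b_{\mathcal M}(n)$.*

*Proof.* Let $\theta_n(x)=4n+\operatorname{sign}(x)$ for $x\ne0$. This function is recursive. Its closure contains the constant $4n-1$ on $[-1,0]$ and the constant $4n+1$ on $[0,1]$. These pieces have no common extension, so $\theta_n\notin\mathcal E$. By Lemma 3 and (2), $\mathcal M$ does not infer $\theta_n$.

Run $\mathcal M$ on a uniformly recursive listing of $\Gamma(\theta_n)$ until it outputs $\bot$. Let $\tau$ be the sequence read. For each box of $\tau$, find a rational $x\ne0$ with $(x,\theta_n(x))$ in its interior. Since

$$|\theta_{n,k}(x)-\theta_n(x)|\le2\exp(-2k|x|),$$

we can compute $b_{\mathcal M}(n)$ such that all boxes of $\tau$ are in $\Gamma(\theta_{n,k})$ whenever $k\ge b_{\mathcal M}(n)$. For these $k$, the sequence $\tau$ begins a presentation of $\theta_{n,k}$ on which $\mathcal M$ outputs $\bot$. □

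**Remark.** This proof uses targets with closed domains, but the phenomenon does not depend on them. Suppose that a machine has to infer or refute only the targets with open domains. Put $a_m=2^{-m-t-1}$ if $m$ enters $K$ at stage $t$, and $a_m=0$ if $m\notin K$. These reals are uniformly recursive. Define

$$v(x)=\sum_m a_m\sin\frac1{x-m}\quad(x\notin N),\qquad v_k(x)=\sum_m a_m\sin\frac{x-m}{(x-m)^2+1/k}.$$

For $m\notin K$, the function $v$ extends recursively to the open set $(R\setminus N)\cup\{m\}$, with the same set $\Gamma$. An algorithm for a common extension would halt on an interval containing $m$ iff $m\notin K$, which is impossible. So the machine must output $\bot$ on every listing of $\Gamma(4n+v)$. Also $|v_k|\le1$, and $v_k(x)\to v(x)$ effectively at rationals $x\notin N$. Hence Lemmas 10 and 11 hold under this weaker requirement, with $v_k(x)$ in place of $\tanh(kx)$.

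### 4.6 Union Property

Finite unions need no oracle [7]. The next theorem gives the exact cost of arbitrary unions.

**Theorem 1** *The class $\mathcal U$ is the union of all classes in* RealRelEx, *and also the union of all classes in* RealRefEx. *The same holds for the lax criteria. Moreover:*

1. *$\mathcal U\in\mathrm{RealRelEx}[A]$ iff $\emptyset'''\le_T A\oplus\emptyset'$.*
2. *$\mathcal U\in\mathrm{RealRelEx}^{\rm lax}[A]$ iff $\emptyset'''\le_T A'$.*

*Proof.* By Lemma 3, each of the unions is contained in $\mathcal U$. Conversely, let $(V,H)$ be a certificate for $h$ with $V$ r.e. Lemma 2, applied to the IIM that always outputs one algorithm for $H$, gives $\{h\}\in\mathrm{RealRefEx}$.

The conditions in (1) and (2) are sufficient by Lemma 5 with $C=\emptyset$. The condition in (2) is necessary by Lemmas 6 and 7. For (1), Lemmas 6–8 give $\emptyset''\le_T A\oplus\emptyset'$ and $\emptyset'''\le_T A\oplus\emptyset''$. Together these yield $\emptyset'''\le_T A\oplus\emptyset'$. □

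## 5. Comparison of Oracles

In this section we compare the two criteria through the oracles that they require. We begin with reliability.

**Theorem 2** *A class is reliably inferable with some oracle iff it is contained in $\mathcal E$. This holds for IIMs and for lax machines. Moreover:*

1. *$\mathcal E\in\mathrm{RealRelEx}[A]$ iff $\emptyset'''\le_T A$.*
2. *$\mathcal E\in\mathrm{RealRelEx}^{\rm lax}[A]$ iff $\emptyset'\le_T A$ and $\emptyset'''\le_T A'$.*

*Proof.* By Lemma 3 and (2) in Section 4.1, reliable machines infer only members of $\mathcal E$. The stated conditions are sufficient by Lemma 5 with $C=\emptyset'$.

If a reliable lax $A$-machine infers $\mathcal E$, then $\emptyset'\le_T A$ by Lemmas 3 and 9. Since $\mathcal U\subseteq\mathcal E$, Theorem 1 gives the remaining lower bounds. □

In particular, with the oracle $\emptyset'''$ the criterion of reliable inference is closed under all unions. No oracle does this for refutation.

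**Theorem 3** *For every $b:N\to N$ and every $A$, the following are equivalent.*

1. *$\mathcal S_b\in\mathrm{RealRefEx}[A]$.*
2. *$\mathcal S_b\in\mathrm{RealRefEx}^{\rm lax}[A]$.*
3. *$A$ computes a majorant of $b$.*

*The class $\mathcal S$ belongs to* RealRelEx *but is not refutably inferable with any oracle.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 11. If $b^*$ is an $A$-recursive majorant of $b$, then $\mathcal S_b\subseteq\mathcal S_{b^*}$, so Lemma 10 gives (1). The last statement follows from the same two lemmas. □

We next show that, above a fixed arithmetical oracle, rate of growth is the only obstacle to refutation.

Let $Z$ be the set of codes $c$ with $h_c\notin\mathcal E$. Having an envelope is a $\Sigma_4$ property of a code: it says that the test $\{\{w\}\mid w\notin\Gamma(h_c)\}$ is part of a good pair in the sense of Lemma 5. Hence $Z\le_T\emptyset^{(4)}$.

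Let $\Gamma_{c,t}$ be the finite part of $\Gamma(h_c)$ enumerated in $t$ steps. For $b:N\to N$, put

$$\mathcal R_b=\mathrm{Pass}\bigl(\{\Gamma_{c,b(c)}\mid c\in Z\}\bigr).$$

If $b^*$ is a majorant of $b$, then $\mathcal R_b\subseteq\mathcal R_{b^*}$.

**Theorem 4** *Let $\emptyset^{(4)}\le_T A$. A class $\mathcal T$ is in $\mathrm{RealRefEx}[A]$ iff $\mathcal T\subseteq\mathcal R_b$ for some $A$-recursive $b$. The same holds for $\mathrm{RealRefEx}^{\rm lax}[A]$.*

*Proof.* For $c\in Z$, the function $h_c$ fails the test that defines $\mathcal R_b$. So $\mathcal R_b\subseteq\mathcal E$. If $b$ is $A$-recursive, then this test is $A$-r.e. By Lemma 5 with $C=\emptyset'$ and Lemma 2, we obtain $\mathcal R_b\in\mathrm{RealRefEx}[A]$.

Conversely, let $\mathcal M$ be a refuting lax $A$-machine. For $c\in Z$, it does not infer $h_c$, by Theorem 2. Run it on a listing of $\Gamma(h_c)$ until it outputs $\bot$, and choose $b(c)$ so that $\Gamma_{c,b(c)}$ contains all boxes read. For $c\notin Z$, put $b(c)=0$. Then $b$ is $A$-recursive.

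If $\Gamma_{c,b(c)}\subseteq\Gamma(h)$ for some $c\in Z$, then $h$ has a presentation on which $\mathcal M$ outputs $\bot$. Hence $\mathrm{RealEx}(\mathcal M)\subseteq\mathcal R_b$. □

**Corollary 1** *No oracle $A$ makes $\mathrm{RealRefEx}[A]$ contain $\mathrm{RealRefEx}[B]$ for all $B$. If $A$ and $B$ both compute $\emptyset^{(4)}$, then $\mathrm{RealRefEx}[A]\subseteq\mathrm{RealRefEx}[B]$ iff every $A$-recursive function has a $B$-recursive majorant. Both statements also hold for lax machines.*

*Proof.* For the first statement, apply Theorem 3 to a function with no $A$-recursive majorant. In the second, necessity follows from Theorem 3 and sufficiency from Theorem 4. □

Borrowing a word from Blass [2], call a set $X$ *needed* for a criterion if some class meets the criterion with at least one oracle, and only with oracles that compute $X$.

**Theorem 5** *Let $X\subseteq N$.*

1. *$X$ is needed for reliable inference by IIMs iff $X\le_T\emptyset'''$.*
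2. *$X$ is needed for refutable inference, by IIMs or by lax machines, iff $X$ is hyperarithmetic. In that case a class $\mathcal S_b\in\mathrm{RealRelEx}$ witnesses this.*

*Proof.* Statement (1) follows from Theorem 2.

Let $X$ be hyperarithmetic. By the Fact, choose $b$ all of whose majorants compute $X$. By Theorem 3, $\mathcal S_b$ is refutably inferable with the oracle $b$, and only with oracles that compute $X$. It is in RealRelEx because $\mathcal S$ is.

Conversely, let $\mathcal T$ witness that $X$ is needed. Enlarging a successful oracle so that it computes $\emptyset^{(4)}$, we obtain from Theorem 4 a function $b$ with $\mathcal T\subseteq\mathcal R_b$. By the Fact, choose $d$ all of whose majorants compute $\emptyset^{(4)}$.

Let $b^*$ be any majorant of $\max(b,d)$. Then $b^*$ computes $\emptyset^{(4)}$ and $\mathcal T\subseteq\mathcal R_{b^*}$. By Theorem 4, $\mathcal T\in\mathrm{RealRefEx}[b^*]$, so $b^*$ computes $X$. By the Fact, $X$ is hyperarithmetic. □

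## 6. Conclusion

We have determined the oracles with which the union theorem of [7] extends to arbitrary unions of reliably inferable classes. We have also measured the gap between the two criteria. Reliable inference by IIMs reaches its full power exactly at $\emptyset'''$. Refutable inference never reaches a full power, and the sets that it can need are exactly the hyperarithmetic ones.

Two questions remain. Corollary 1 describes the inclusions between the criteria $\mathrm{RealRefEx}[A]$ only for oracles above $\emptyset^{(4)}$, and we do not know the general answer. Also, our thresholds for reliability concern the domains admitted in [7]. We have not determined them for the variant in which all targets and conjectures have open domains.
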